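\documentclass[onecolumn,pre,a4paper]{revtex4}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\ec}{\mathbf{c}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Empirical covariance spectra for stationary data with finite variance:\\
the Pinsker algebra as a radial variable}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine the eigenvalue distribution of large empirical covariance matrices
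for data forming any ergodic random field that has finite variance and is
stationary in both matrix indices. No independence or mixing is assumed. When
the two dimensions grow proportionally, the distribution almost surely
approaches that of a Gaussian matrix with the same mean and covariance
conditionally on the Pinsker algebra, the zero-entropy part of the data. The
approximation is uniform over subexponentially many bounded linear
transformations, and the Pinsker algebra is the smallest factor for which this
holds for all square-integrable functions of the field. If the conditional mean
vanishes, a limiting spectrum exists. Its tail is then governed by the long-run
covariance matrices of the rows and of the columns, and it is the Wishart law if
and only if both are multiples of the identity. Without this condition,
uncorrelated data that are mixing of all orders may have no limiting spectrum.
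\end{abstract}

\maketitle

\section{Introduction}

Correlations in a large system are usually detected by comparing a measured
spectrum with the spectrum that noise alone would produce. The comparison is
reliable only if one knows which features of the noise affect the spectrum.

Let $X_{it}$ be the value of the variable $i=1,\dots,N$ at the time
$t=1,\dots,T$, and let $\X$ be the $N\times T$ matrix of these values. The
empirical covariance matrix and its eigenvalue distribution are
\begin{equation}
\ec=\frac1T\,\X\X^\top,\qquad
\rho(\X)=\frac1N\sum_{i=1}^N\delta_{\lambda_i(\ec)} .
\end{equation}
Throughout, $T$ is a nondecreasing function of $N$, $N/T\to r\in(0,\infty)$, and
$d=NT$. For independent, identically distributed (i.i.d.) entries with finite
variance, $\rho(\X)$ tends to the Wishart, or Marchenko--Pastur, law
\cite{mp,yin}. For Gaussian entries with covariance $C_{ij}A_{st}$ the limit
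$\rho_G$ can be computed from the spectra of $\C$ and $\A$ \cite{bjw}.

Financial returns have power-law tails with index $\nu\approx3$, and they remain
dependent when linear correlations are removed. Burda, G\"orlich and Wac\l{}aw
\cite{bgw} modelled them by radial measures, in particular by the multivariate
Student distribution. Fixing one radial variable reduces such an ensemble to a
Gaussian one. The average spectrum is a mixture of rescaled copies of $\rho_G$,
and in the Student case its density decays like $\lambda^{-\nu/2-1}$.
Independent entries with the same marginals and $\nu>2$ give the Wishart law
instead. As pointed out in \cite{bgw}, the difference comes from a dependence
that correlations do not reveal. A separate radial variable for each time gives
a third spectrum \cite{bbp}. This raises a general question. Which part of the
dependence in the data can the spectrum see, and what replaces the radial
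variable when no model is assumed?

Earlier answers concern particular kinds of dependence. Stationary Gaussian
fields were treated in \cite{bkv,hln} and exchangeable entries in \cite{chat}.
There are results for martingale differences under conditions on the conditional
variances \cite{mpp}, for independent regular rows \cite{mp16}, for symmetric
matrices with ergodic diagonals \cite{lowe}, and under quantitative decay of
cumulants \cite{eks}. Closest to our work is the theorem of Banna, Merlev\`ede
and Peligrad \cite[Theorem 5]{bmp}: a centered, square-integrable, stationary
function of an i.i.d.\ field has asymptotically the same spectrum as the
Gaussian field with the same covariance. See \cite{bdm} for recent work on this
class. The class contains neither the model of \cite{bgw} nor that of
\cite{bbp}, and for these models the conclusion is false.

The purpose of this paper is to answer the question for every field
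$(X_{it})_{(i,t)\in\Z^2}$ that is stationary in both indices, is ergodic, and
has finite variance. This allows all tail indices $\nu>2$. A stationary field
that is not ergodic is handled one ergodic component at a time, provided the
components have finite variance. In this way the Student ensemble of \cite{bgw}
is included for all $\nu>0$. Some moment condition is needed, since independent
entries with $\nu<2$ have a different limit \cite{bdg}.

The role of the radial variable is played by the Pinsker algebra $\Pi$, which
consists of the events with zero entropy per matrix entry. We prove the
following.
\begin{enumerate}
\item The spectrum of $\X$ is asymptotically that of the Gaussian matrix with
mean $\E[X_u|\Pi]$ and covariance $\operatorname{Cov}(X_u,X_v|\Pi)$, where
$u,v$ denote sites $(i,t)$. This holds almost surely, and simultaneously for
$e^{o(d)}$ uniformly bounded linear transformations of $\X$. No smaller factor
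has this property for all functions of the field (Theorem~\ref{main}). The
spectrum is given by one closed matrix equation (Corollary~\ref{dyson}).
\item If $\E[X_0|\Pi]=0$, the spectrum converges. Its tail is controlled from
above and below by the long-run covariance matrices of the rows and of the
columns. The limit is the Wishart law exactly when both matrices are multiples
of the identity (Theorem~\ref{limit}).
\item The condition $\E[X_0|\Pi]=0$ cannot be replaced by mixing of all orders,
even for centered uncorrelated data (Theorem~\ref{counter}).
\end{enumerate}
These results concern the global eigenvalue distribution and give no rate of
convergence. For a field of zero entropy $\Pi$ contains all events, and the
approximation in the first result is then trivial.

The method has two stages, like the angular and radial integrations in
\cite{bgw}. Austin's weak Pinsker theorem \cite{austin} splits the field into
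i.i.d.\ noise and a remainder of small entropy. We integrate out the noise by
the block Lindeberg method of \cite{chat,bmp}. The splitting is not canonical,
and in general the remainder cannot be given zero entropy. We show that the
Gaussian ensembles attached to smaller and smaller remainders nevertheless
converge, as far as the spectrum is concerned, to a canonical one.

The splitting is described in section II and the integration over the noise in
section III. Section IV contains the main theorem and the equation for the
spectrum. The limiting spectrum and its tail are studied in section V. Examples
are given in section VI.

\section{Stationary measures}

We realize the field on $\Omega=\R^{\Z^2}$ with the shifts $\theta_u$, and we
assume that its law is invariant and ergodic. For a function $f$ on $\Omega$ we
write $f_u=f\circ\theta_u$. The matrix $(f_u)_{u\in\Lambda}$, where
$\Lambda=[1,N]\times[1,T]$, is denoted by $\f$, so that $f=X_0$ gives $\X$. The
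symbol $\|f\|$ is the $L^2$ norm. For matrices, $|\cdot|$, $\|\cdot\|$ and
$\|\cdot\|_1$ are the Hilbert--Schmidt, operator and trace norms. For sites,
$|v|$ is the maximum norm. We often use the ergodic theorem \cite{krengel}:
$d^{-1}\sum_{u\in\Lambda}f_u\to\E f$ almost surely for $f\in L^1$.

All $\sigma$-algebras are taken modulo null sets. A \emph{factor} is a
$\sigma$-algebra that is mapped to itself by every shift. If $p$ takes finitely
many values, let $p^{[\ell]}=(p_u)_{u\in[1,\ell]^2}$. Its entropy per site given
a factor $\cH$ is
\begin{equation}
h(p|\cH)=\lim_{\ell\to\infty}\ell^{-2}H(p^{[\ell]}|\cH)
=\inf_\ell\ \ell^{-2}H(p^{[\ell]}|\cH),
\end{equation}
where $H$ is the Shannon entropy. We write $h(p)$ when $\cH$ is trivial. The
entropy of a factor is the supremum of $h(p)$ over the functions $p$ measurable
with respect to it. The events whose indicators have $h=0$ form the largest
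factor of zero entropy. This is the \emph{Pinsker algebra} $\Pi$.

An event invariant under one nonzero shift has only $O(\ell)$ distinct
translates in a square of side $\ell$, so it belongs to $\Pi$. In particular,
time averages along a row and averages along a column are $\Pi$-measurable. We
need the following standard property of $\Pi$.

\begin{lemma}\label{pinsker}
For every factor $\cH$ and every finite-valued $p$ one has
$h(p|\cH\vee\Pi)=h(p|\cH)$.
\end{lemma}

\begin{proof}
The inequality $\le$ is clear. Fix $\ell$ and $\varepsilon>0$, and choose a
finite-valued $\Pi$-measurable $q$ with
$H(p^{[\ell]}|\cH,q)\le H(p^{[\ell]}|\cH\vee\Pi)+\varepsilon$. Tile
$[1,m\ell]^2$ by $m^2$ translates of $[1,\ell]^2$. The corresponding translates
of $q$ have joint entropy $o(m^2)$, so
$H(p^{[m\ell]}|\cH)\le o(m^2)+m^2H(p^{[\ell]}|\cH,q)$. Divide by $m^2\ell^2$,
and let $m\to\infty$ and then $\ell\to\infty$.
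\end{proof}

We say that a factor $\cH$ \emph{splits off noise} if there is an i.i.d.\ field
$\xi_u=\xi_0\circ\theta_u$, independent of $\cH$, such that $\cH$ and $\xi$
generate all events. The field $\xi$ may be constant. Austin's theorem
\cite[Theorems A and 15.1]{austin} states that, for every $\varepsilon>0$, a free
ergodic action of a countable amenable group on a standard probability space is
isomorphic to the direct product of a Bernoulli shift and an action of entropy
less than $\varepsilon$. We iterate it. For a single transformation the
resulting filtrations are studied in \cite{benzoni}.

\begin{lemma}\label{split}
There are factors $\cH_1\supset\cH_2\supset\cdots$, each of which splits off
noise, with $\bigcap_m\cH_m=\Pi$.
\end{lemma}

\begin{proof}
If an ergodic action of $\Z^2$ is not free, some nonzero shift acts trivially,
because its set of fixed points is invariant. The entropy is then zero, and the
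conclusion of Austin's theorem holds with a trivial Bernoulli shift. So the
theorem applies to every factor. Starting from the full $\sigma$-algebra
$\cH_0$, split $\cH_{m-1}$ into an i.i.d.\ field and a factor $\cH_m$ of entropy
less than $1/m$. The first $m$ fields together form an i.i.d.\ field $\xi$, which
shows that $\cH_m$ splits off noise. The intersection of the $\cH_m$ has zero
entropy, so it is contained in $\Pi$.

Conversely, fix $m$ and let $p$ be a finite-valued function of $\xi_0$. By
Lemma~\ref{pinsker},
\[
H(p^{[\ell]}|\cH_m\vee\Pi)\ge\ell^2h(p|\cH_m)=\ell^2H(p)=H(p^{[\ell]}).
\]
Hence $\xi$ is independent of $\cH_m\vee\Pi$. A bounded $\Pi$-measurable $f$
therefore satisfies $f=\E[f|\cH_m,\xi]=\E[f|\cH_m]$. Thus $\Pi\subset\cH_m$.
\end{proof}

\begin{lemma}\label{band}
For $f\in L^2$ and $\varepsilon>0$ there are $m$, $R$ and a bounded function $w$
such that
\begin{equation}\label{banded}
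\|f-\E[f|\Pi]-w\|<\varepsilon,\qquad \E[w|\cH_m]=0,\qquad
\E[w_0w_v|\cH_m]=0\quad\text{for }|v|>2R .
\end{equation}
\end{lemma}

\begin{proof}
By reverse martingale convergence, $\|\E[f|\cH_m]-\E[f|\Pi]\|<\varepsilon/2$ for
some $m$. Let $\xi$ be the noise of $\cH_m$. Choose a bounded $\tilde f$ with
$\|f-\tilde f\|<\varepsilon/2$ that is measurable with respect to $\cH_m$ and
$(\xi_v)_{|v|\le R}$ for some $R$. Put $w=\tilde f-\E[\tilde f|\cH_m]$. For
$|v|>2R$ the variables $w_0$ and $w_v$ are independent given $\cH_m$.
\end{proof}

We call such a function $w$ \emph{banded}. By the tower property, the two
identities in (\ref{banded}) remain true with $\cH_m$ replaced by $\cH_j$,
$j\ge m$, or by $\Pi$.

\section{Integration over the noise}

Let $f\in L^2$ and let $\cH$ be a factor. For a function $F$ of an $N\times T$
matrix, let $\langle F\rangle_{f,\cH}$ be its average under the Gaussian measure
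with mean $\E[f_u|\cH]$ and covariance $\operatorname{Cov}(f_u,f_v|\cH)$,
$u,v\in\Lambda$. This average is an $\cH$-measurable random variable.

A sequence of nonrandom finite families $\cF_N$ of $C^3$ functions
$\R^\Lambda\to\R$ is \emph{admissible} if $\log\#\cF_N=o(d)$ and
\begin{equation}\label{adm}
\|DF\|\le K d^{-1/2},\qquad \|D^2F\|\le Kd^{-1},\qquad
\|D^3F\|\le\varepsilon_Nd^{-1}
\end{equation}
everywhere, for all $F\in\cF_N$, with $K$ fixed and $\varepsilon_N\to0$. The
norms are those of multilinear forms on Euclidean space. We fix such a sequence,
rescale it so that $K=1$, and set
\begin{equation}
\Delta(f,\cH)=\operatorname{ess\,sup}\ \limsup_{N\to\infty}\ \max_{F\in\cF_N}
\big|F(\f)-\langle F\rangle_{f,\cH}\big| .
\end{equation}

This quantity is continuous in $f$:
\begin{equation}\label{cont}
\Delta(f,\cH)\le\Delta(f',\cH)+2\|f-f'\| .
\end{equation}
Indeed, $|F(\f)-F(\f')|\le d^{-1/2}|\f-\f'|\to\|f-f'\|$. To compare the averages,
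take jointly Gaussian matrices $g,g'$ with the conditional mean and covariance
of the pair $\f,\f'$. The Gaussian average of $|g-g'|^2/d$ is
$d^{-1}\sum_u\E[(f_u-f'_u)^2|\cH]$, which tends to $\|f-f'\|^2$.

We shall use Talagrand's inequality \cite{tal} in its vector form \cite{meckes}.
If $y$ consists of independent blocks, each confined to a set of diameter at
most $D$, and $\varphi$ is convex with Lipschitz constant $b$, then $\varphi(y)$
deviates from its median by more than $\delta$ with probability at most
$4\exp(-\delta^2/4b^2D^2)$. Its use for spectral measures goes back to
\cite{gz}.

\begin{lemma}\label{noise}
If $\cH$ splits off noise, then $\Delta(f,\cH)=0$ for every $f\in L^2$.
\end{lemma}

\begin{proof}
By (\ref{cont}) we may assume that $|f|\le M$ and that $f$ is measurable with
respect to $\cH$ and $(\xi_v)_{|v|\le R}$. Fix $\ell>2R$. Keep the entries of
$\f$ whose two indices both lie in $\{1,\dots,\ell-2R\}$ modulo $\ell$, replace
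the others by zero, and call the result $y$. Erase the same entries of the
Gaussian matrix and call the result $g$. At most a fraction $4R/\ell$ of the
entries is erased. Hence $F(\f)$ and $\langle F\rangle_{f,\cH}$ each change by
at most $2M\sqrt{R/\ell}$.

Condition on $\cH$. Then $y$ consists of at most $d$ independent blocks of norm
at most $M\ell$. The blocks of $g$ are independent and have the same means and
covariances. Replace the blocks of $y$ by those of $g$ one at a time, and expand
$F$ to second order about the mean of the block being replaced. The expectations
of the Taylor polynomials agree, and each remainder has expectation
$O(M^3\ell^3\varepsilon_N/d)$. So the conditional means of $F(y)$ and $F(g)$
differ by $O(M^3\ell^3\varepsilon_N)$.

By (\ref{adm}), $F$ is the difference of the convex functions $F(y)+|y|^2/2d$ and
$|y|^2/2d$. On the cube $[-M,M]^\Lambda$ both have Lipschitz constant at most
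$(1+M)d^{-1/2}$. Talagrand's inequality shows that their means and medians
differ by $O(d^{-1/2})$, and that for fixed $\delta>0$ and large $N$
\[
\mathbb P\big(|F(y)-\E[F(y)|\cH]|>\delta\big)\le8e^{-c\delta^2d},
\qquad c=c(M,\ell)>0 .
\]
This bound remains summable in $N$ after multiplication by $\#\cF_N=e^{o(d)}$.
The Borel--Cantelli lemma gives $\Delta(f,\cH)\le4M\sqrt{R/\ell}$. Finally let
$\ell\to\infty$.
\end{proof}

\section{Stationary ensemble and Gaussian ensemble}

We now pass from the factors $\cH_m$ to their intersection, which need not split
off noise. Let $d_L$ be the L\'evy distance between probability measures.

\begin{theorem}\label{main}
Let the field be stationary and ergodic, and let $f\in L^2$.
\begin{enumerate}
\item[(a)] $\Delta(f,\Pi)=0$ for every admissible sequence of families.
\item[(b)] Let $\cL_N$ be nonrandom families of linear maps of the Euclidean
space $\R^\Lambda$ into itself, with uniformly bounded norms and
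$\log\#\cL_N=o(d)$. Then, almost surely,
\begin{equation}\label{equiv}
\max_{L\in\cL_N}\ d_L\Big(\rho(L\f),\ \big\langle\rho(L\,\cdot)\big\rangle_{f,\Pi}\Big)
\longrightarrow0 .
\end{equation}
\item[(c)] If (\ref{equiv}) holds with a factor $\cH$ in place of $\Pi$, for all
bounded $f$ and all such families, then $\cH\supset\Pi$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $m$, $R$, $w$ from Lemma~\ref{band} and put $f'=\E[f|\Pi]+w$. For
$j\ge m$, Lemma~\ref{noise} gives $\Delta(f',\cH_j)=0$. The Gaussian measures
associated with $(f',\cH_j)$ and $(f',\Pi)$ have the same mean. Their
covariances vanish at distances greater than $2R$, and this range does not
depend on $j$.

For two Gaussian measures with equal means and covariances $S,S'$, the
derivative of the average of $F$ along $(1-s)S+sS'$ is the average of
$\frac12\sum_{u,v}(S'-S)_{uv}\partial_u\partial_vF$. By (\ref{adm}) the two
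averages differ by at most $(2d)^{-1}\sum_{u,v}|S_{uv}-S'_{uv}|$. The ergodic
theorem now gives
\[
\Delta(f',\Pi)\le\frac12\sum_{|v|\le2R}
\E\Big|\E[w_0w_v|\cH_j]-\E[w_0w_v|\Pi]\Big| .
\]
The right side tends to zero as $j\to\infty$ by reverse martingale convergence.
So $\Delta(f',\Pi)=0$, and $\Delta(f,\Pi)\le2\varepsilon$ by (\ref{cont}).

(b) For an $N\times T$ matrix $y$ let
\begin{equation}\label{herm}
\mathbf H(y)=\frac1{\sqrt T}\begin{pmatrix}0&y\\ y^\top&0\end{pmatrix},
\qquad F(y)=\frac1N\Tr\, B\,\big(z-\mathbf H(Ly)\big)^{-1},
\end{equation}
where $\operatorname{Im}z>0$ and $B$ is nonrandom with $\|B\|\le1$. Write
$\mathbf R$ for the resolvent in this formula. The $j$th derivative of $F$ in a
unit direction $e$ is $j!\,N^{-1}\Tr B\mathbf R(\mathbf H(Le)\mathbf R)^j$. We
have $\|\mathbf R\|\le1/\operatorname{Im}z$ and $|\mathbf H(Le)|=O(T^{-1/2})$.
By the Cauchy--Schwarz inequality the derivative is $O(d^{-1/2})$ for $j=1$ and
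$O(N^{-1}T^{-j/2})$ for $j=2,3$. So the real and imaginary parts of the
functions $F$, $L\in\cL_N$, form an admissible sequence.

Let $B$ be the projection on the first $N$ coordinates. Then $F(y)$ is the
integral of $z/(z^2-\lambda)$ against $\rho(Ly)$. Apply (a) for a countable dense
set of $z$. By the ergodic theorem, the measures in (\ref{equiv}) almost surely
have bounded first moments, so they are tight. Along any sequence $L_N\in\cL_N$,
subsequential limits of the two measures have the same Stieltjes transform. This
proves (\ref{equiv}).

(c) Let $f$ be $\Pi$-measurable with values $\pm1$. Then $H(\f)=o(d)$. Choose
$\delta_N\to0$ with $H(\f)=o(\delta_Nd)$. Let $\mathcal S_N$ be the set of sign
matrices $s$ with $\mathbb P(\f=s)\ge e^{-\delta_Nd}$. It has at most
$e^{\delta_Nd}$ elements, and $\mathbb P(\f\in\mathcal S_N)\to1$ by Markov's
inequality. Let $J$ be an $N\times T$ matrix whose $\min(N,T)$ singular values
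all equal $\sqrt T$. For $s\in\mathcal S_N$ define
\[
L_sy=a_s(y)\,J,\qquad a_s(y)=\frac1d\sum_us_uy_u .
\]
These maps have norm at most one. The measure $\rho(L_sy)$ puts mass
$\min(N,T)/N$ at $a_s(y)^2$ and the rest at zero. Take $s=\f$, so that
$a_s(\f)=1$. By the hypothesis, the law of $a_s^2$ under the Gaussian measure
tends to $\delta_1$ in probability. Since $a_s$ is Gaussian under that measure,
the absolute value of its mean tends to one. This mean is
$d^{-1}\sum_uf_u\E[f_u|\cH]$, which tends to $\|\E[f|\cH]\|^2$. Hence
$\|\E[f|\cH]\|=1=\|f\|$, and $f$ is $\cH$-measurable.
\end{proof}

The choice $L\X=\C^{1/2}\X\A^{1/2}$ introduces arbitrary bounded correlation
matrices. Because of the maximum in (\ref{equiv}), the map $L$ may be selected
after the data are seen; it is then held fixed in the Gaussian average. For
example, rounding weights to multiples of $1/N$ shows that all reweightings of
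rows and columns by uniformly bounded weights are covered simultaneously. With a
general $B$ in (\ref{herm}), part (a) also covers the traces
$N^{-1}\Tr\C(z-\ec)^{-1}$ that are used in the optimal cleaning of $\ec$
\cite{lp}.

It remains to compute the Gaussian spectrum. We use results of Bandeira,
Boedihardjo and van Handel
\cite[Theorems 2.8, 2.7, Corollary 2.2, Lemma 2.5]{bbvh}. Let
$Y=Y_0+\sum_j g_jY_j$ be an $n\times n$ matrix, where the $g_j$ are independent
standard Gaussian variables. Rectangular matrices are padded with zeros. Let
$Y_{\rm free}$ be obtained by replacing the $g_j$ by free semicircular
variables. Let $\mathsf v^2$ be the norm of the covariance matrix of the entries
of $Y$, and let $\kappa^2=\max(\|\sum Y_jY_j^\top\|,\|\sum Y_j^\top Y_j\|)$, with
sums over $j\ge1$.
\begin{enumerate}
\item[(G1)] For symmetric $Y$, the expected resolvents of $Y$ and $Y_{\rm free}$
at $z$ differ in norm by at most $\mathsf v^2\kappa^2/(\operatorname{Im}z)^5$.
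\item[(G2)] The $2p$-th roots of the expected normalized traces of
$(YY^\top)^p$ in the two models differ by at most
$2p^{3/4}(\mathsf v\kappa)^{1/2}$.
\item[(G3)] If $Y_0=0$, then $\|Y_{\rm free}\|\le2\kappa$, and
$\|Y\|\le2\kappa+O\big((\mathsf v\kappa)^{1/2}\log^{3/4}n+\mathsf vt\big)$ with
probability at least $1-e^{-t^2}$.
\end{enumerate}

\begin{corollary}\label{dyson}
Let the field be stationary and ergodic with $\E X_0^2<\infty$. Put
$\mathbf H=\mathbf H(\X)$ and $\mathbf M=\E[\mathbf H|\Pi]$. For
$\operatorname{Im}z>0$ let $G$ be the $\Pi$-measurable solution, with negative
definite imaginary part, of
\begin{equation}\label{central}
G^{-1}=z-\mathbf M-\E\big[(\mathbf H-\mathbf M)\,G\,(\mathbf H-\mathbf M)\,\big|\,\Pi\big].
\end{equation}
Then $N^{-1}\Tr\big[(z-\mathbf H)^{-1}-G\big]\to0$ almost surely.
\end{corollary}

\begin{proof}
The solution is unique, and it is the expected resolvent of the free model with
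the conditional mean and covariance of $\mathbf H$ \cite{hrs}. First replace
$X_0$ by $f'=\E[X_0|\Pi]+w$ with $w$ banded. Then $\mathsf v^2=O(1/T)$ and
$\kappa=O(1)$, so the claim follows from (G1) and Theorem~\ref{main}(a).

Now build the free models of $X_0$ and $f'$ from one semicircular family, using
their joint conditional covariance. Their squared distance in the normalized
$L^2$ norm is $\frac{2}{T(N+T)}\sum_u\E[(X_u-f'_u)^2|\Pi]$. By the resolvent
identity and the ergodic theorem, replacing $X_0$ by $f'$ changes
$N^{-1}\Tr G$ asymptotically by $O(\|X_0-f'\|)$. The same bound holds for
$N^{-1}\Tr(z-\mathbf H)^{-1}$. By Lemma~\ref{band} it can be made arbitrarily
small.
\end{proof}

\section{Limiting spectrum and its tail}

In this section we assume that
\begin{equation}\label{nd}
\E[X_0|\Pi]=0,\qquad 0<\sigma^2=\E X_0^2<\infty .
\end{equation}
Simple sufficient conditions are given in section VI. By Birkhoff's theorem the
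long-run covariances
\begin{equation}
\bar C_{ij}=\lim_{T\to\infty}\frac1T\sum_{t=1}^TX_{it}X_{jt},\qquad
\bar A_{st}=\lim_{N\to\infty}\frac1N\sum_{i=1}^NX_{is}X_{it}
\end{equation}
exist. They may be random, since a single shift need not be ergodic. Let
$\bar\C_N$ and $\bar\A_T$ be their corners of sizes $N$ and $T$. Let $W_p$
denote the Wasserstein distance of order $p$.

\begin{theorem}\label{limit}
Let the field be stationary and ergodic and satisfy (\ref{nd}). The eigenvalue
distributions of $\ec$, $\bar\C_N$ and $\bar\A_T$ converge almost surely in
$W_1$ to nonrandom laws $\rho$, $\rho_C$ and $\rho_A$, each with mean
$\sigma^2$. For every $y>0$,
\begin{align}
\int(\lambda-y)_+\,\dd\rho&\ge\max\Big\{\int(\lambda-y)_+\,\dd\rho_C,\
\frac1r\int(r\lambda-y)_+\,\dd\rho_A\Big\},\label{lower}\\
\rho(\lambda>4y)&\le\rho_C(\lambda\ge y)+\frac1r\,\rho_A(r\lambda\ge y).\label{upper}
\end{align}
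Moreover, with infinite values allowed,
\begin{equation}\label{second}
\int\lambda^2\dd\rho=\int\lambda^2\dd\rho_C+r\int\lambda^2\dd\rho_A .
\end{equation}
The law $\rho$ is the Wishart law with ratio $r$ and mean $\sigma^2$ if and only
if $\bar C_{ij}=\sigma^2\delta_{ij}$ and $\bar A_{st}=\sigma^2\delta_{st}$
almost surely.
\end{theorem}

\begin{proof}
\emph{Step 1: continuity.} The $W_1$ distance between the eigenvalue
distributions of two symmetric $n\times n$ matrices is at most $1/n$ times their
distance in the trace norm. Also
\begin{equation}\label{gram}
\|YY^\top-Y'Y'^\top\|_1\le|Y-Y'|\,(|Y|+|Y'|).
\end{equation}
So the spectra of $\ec$ for two functions $f,f'$ are asymptotically within
$\|f-f'\|(\|f\|+\|f'\|)$ of each other. The same bound holds for $\bar\C_N$: let
first $T\to\infty$ and then $N\to\infty$, and note that the iterated averages
are invariant under both shifts, hence constant. The case of $\bar\A_T$ is
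symmetric. By (\ref{nd}) and Lemma~\ref{band}, $X_0$ is an $L^2$ limit of banded
functions. Since $W_1$ is complete, it suffices to prove convergence for banded
functions. The three limits for $X_0$ are then $W_1$ limits of those for the
approximating functions.

\emph{Step 2: banded functions.} For a centered Gaussian $N\times T$ matrix $Y$
define $\Phi(b)=\langle YbY^\top\rangle$ and $\Psi(a)=\langle Y^\top aY\rangle$.
These maps are completely positive and adjoint to each other. Summing over
noncrossing pairings according to the partner of the first factor, one finds
that the $p$th moment of $YY^\top$ in the free model is $N^{-1}\Tr a_p$, where
\begin{equation}\label{rec}
a_0=\one_N,\quad b_0=\one_T,\qquad
a_{p+1}=\sum_{j=0}^p\Phi(b_j)\,a_{p-j},\qquad
b_{p+1}=\sum_{j=0}^p\Psi(a_j)\,b_{p-j}.
\end{equation}
Let $w$ be banded, and let $\sqrt T\,Y$ have the Gaussian law associated with
$(w,\Pi)$. Put $S_v=\E[w_0w_v|\Pi]$. These functions are bounded, and only
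finitely many of them are nonzero.

Call a sequence of $N\times N$ matrices $a$ \emph{row-regular} if its entries
and bandwidths are uniformly bounded, and for each $e\in\Z$ there is a bounded
function $\alpha_e$, invariant under the time shift, such that
\[
\frac1N\sum_i\big|a_{i,i+e}-\alpha_e\circ\theta_{(i,0)}\big|\to0
\quad\text{almost surely.}
\]
Sums and products of row-regular sequences are row-regular, and
$N^{-1}\Tr a\to\E\alpha_0$. Define \emph{column-regular} sequences of
$T\times T$ matrices by exchanging the two shifts.

If $\varphi$ is bounded and $\bar\varphi$ is its time average, then
\begin{equation}\label{rows}
\frac1N\sum_{i=1}^N\Big|\frac1T\sum_{t=1}^T\varphi_{it}-\bar\varphi_{i0}\Big|\to0
\quad\text{almost surely.}
\end{equation}
To see this, replace $\varphi$ by its average $\varphi^{(\ell)}$ over $\ell$
consecutive times. This changes each inner average by $O(\ell/T)$. By the
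ergodic theorem the upper limit in (\ref{rows}) is then at most
$\E|\varphi^{(\ell)}-\bar\varphi|$, which tends to zero as $\ell\to\infty$.

If $b$ is column-regular with functions $\beta_e$, then, uniformly in $i$,
\[
\Phi(b)_{i,i+e}=\frac1T\sum_{t=1}^T
\Big(\sum_{e'}S_{(e,e')}\,\beta_{e'}\Big)\circ\theta_{(i,t)}+o(1).
\]
So $\Phi(b)$ is row-regular by (\ref{rows}). In the same way $\Psi$ maps
row-regular sequences to column-regular ones. By induction, every
$N^{-1}\Tr a_p$ converges to a constant. Here $\mathsf v^2=O(1/T)$ and
$\kappa=O(1)$. By (G2) and (G3), the mean spectrum of $YY^\top$ converges with
all its moments to a nonrandom law of compact support and mean $\|w\|^2$. By
Theorem~\ref{main}, the spectrum for $w$ itself converges weakly to this law.
Its mean converges by the ergodic theorem, so the convergence holds in $W_1$.

For $b=\one$, the function $\alpha_e$ is the conditional expectation of
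$S_{(e,0)}$ given the time-invariant events. These events belong to $\Pi$, so
$\alpha_e=\bar C_{0e}$, computed for the field $w$. Hence $\bar\C_N$ is
row-regular, its spectrum converges, and $\|\Phi(\one)-\bar\C_N\|_1=o(N)$.
Likewise the spectrum of $\bar\A_T$ converges and
$\|\Psi(\one)-r\bar\A_T\|_1=o(N)$. This proves the first assertion.

\emph{Step 3: the inequalities.} Take banded functions converging to $X_0$, and
fix a sample point at which Step 2 holds for all of them. Choosing a large enough
size for each, we obtain one sequence of centered Gaussian matrices $Y$ with
$\mathsf v^2\le T^{-1/2}$ and the following property. The mean spectrum of
$YY^\top$ and the spectra of $\Phi(\one)$ and $\Psi(\one)/r$ converge in $W_1$
to $\rho$, $\rho_C$ and $\rho_A$. We call these the three spectra of $Y$.

The function $a\mapsto\Tr(a-y)_+$ is convex on symmetric matrices, and it takes
the same value at $YY^\top$ and $Y^\top Y$. Jensen's inequality gives
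(\ref{lower}).

Let $P$ and $Q$ be the spectral projections of $\Phi(\one)$ and $\Psi(\one)$ on
$[0,y]$. Put $\hat Y=PYQ$, with associated maps $\hat\Phi,\hat\Psi$. The
parameter $\mathsf v$ does not increase, and
\begin{equation}\label{dom}
\hat\Phi(\one)=P\Phi(Q)P\le P\Phi(\one)P\le y,\qquad
\hat\Psi(\one)=Q\Psi(P)Q\le Q\Psi(\one)Q\le y .
\end{equation}
By (G3), $\|\hat Y\|^2\le4y+o(1)$ with probability tending to one. The rank of
$Y-\hat Y=(\one-P)Y+PY(\one-Q)$ is at most $\Tr(\one-P)+\Tr(\one-Q)$. This
gives (\ref{upper}).

\emph{Step 4: the second moment.} The same decomposition gives
\[
\limsup\frac1N\big\langle|Y-\hat Y|^2\big\rangle\le\epsilon(y):=
\int_{\lambda\ge y}\lambda\,\dd\rho_C+\int_{r\lambda\ge y}\lambda\,\dd\rho_A .
\]
Let $\rho^y,\rho_C^y,\rho_A^y$ be joint subsequential limits of the three spectra
of $\hat Y$. All their moments converge, by (\ref{dom}), (G2) and (G3). From
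(\ref{rec}), applied to $\hat Y$, we get
$\Tr a_2=\Tr\hat\Phi(\one)^2+\Tr\hat\Psi(\one)^2$. So these three laws satisfy
(\ref{second}). By (\ref{gram}) they are within $O(\sqrt{\epsilon(y)})$ of
$\rho,\rho_C,\rho_A$ in $W_1$. They are also stochastically dominated by
$\rho,\rho_C,\rho_A$, by (\ref{dom}) and because projections do not increase
singular values. As $y\to\infty$ we have $\epsilon(y)\to0$, so domination and
Fatou's lemma show that their second moments converge to those of
$\rho,\rho_C,\rho_A$. This proves (\ref{second}).

\emph{Step 5: the Wishart law.} The Wishart law has second moment
$(1+r)\sigma^4$. If $\rho$ is this law, (\ref{second}) forces
$\rho_C=\rho_A=\delta_{\sigma^2}$. Then $\|\bar\C_N-\sigma^2\one\|_1=o(N)$. The
sum of the absolute values along any diagonal of a matrix is at most its trace
norm. So Birkhoff's theorem gives $\E|\bar C_{0e}-\sigma^2\delta_{0e}|=0$ for
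every $e$. The same argument applies to $\bar A$.

Conversely, let $\rho_C=\rho_A=\delta_{\sigma^2}$ and take
$y>\sigma^2\max(1,r)$. Then $\epsilon(y)=0$, so $\hat Y$ has the same three
limits as $Y$. In particular, $\hat\Phi(\one)-\sigma^2\one$ and
$\hat\Psi(\one)-r\sigma^2\one$ have trace norm $o(N)$. By (\ref{dom}) and
complete positivity, $\hat\Phi$ and $\hat\Psi$ are bounded by $y$ as maps for the
operator norm. By duality the same holds for the trace norm. Induction in
(\ref{rec}) now shows that the matrices $a_p,b_p$ of $\hat Y$ are bounded, and
are within $o(N)$ in trace norm of the scalar matrices obtained for independent
entries of variance $\sigma^2/T$. By (G2), $\rho$ has the moments of the Wishart
law.
\end{proof}

It follows from (\ref{lower}) and (\ref{upper}) that $\rho$ has bounded support,
or a finite moment of order $p>1$, exactly when both $\rho_C$ and $\rho_A$ do.
Power laws are transferred as well. For $\alpha>1$ and $y\to\infty$,
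\begin{equation}\label{tail}
\rho_C(\lambda>y)+\rho_A(\lambda>y)\asymp y^{-\alpha}
\quad\Longrightarrow\quad\rho(\lambda>y)\asymp y^{-\alpha},
\end{equation}
where $\asymp$ means that the ratio stays between two positive constants. The
upper bound is (\ref{upper}). By (\ref{lower}),
$\int_y^\infty\rho(\lambda>s)\,\dd s\ge cy^{1-\alpha}$. For a large constant $K$,
the upper bound shows that $s>Ky$ contributes at most $cy^{1-\alpha}/2$. Hence
$Ky\,\rho(\lambda>y)\ge cy^{1-\alpha}/2$.

\section{Examples}

The hypotheses on $\Pi$ can often be checked without computing an entropy. Order
$\Z^2$ lexicographically, and let $\cP_u$ be generated by the $X_v$ with $v<u$.
The next lemma rests on facts that are classical for finite alphabets
\cite{conze,dhs}. We include a proof for real values.

\begin{lemma}\label{check}
(i) $\Pi$ is contained in the tail algebra $\bigcap_n\sigma(X_u:|u|>n)$.
(ii) If $X_0\in L^2$ and $\E[X_0|\bigcap_t\cP_{(0,-t)}]=0$, then
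$\E[X_0|\Pi]=0$.
\end{lemma}

\begin{proof}
(i) Let $B$ be a finite box, $p$ a finite-valued function of the entries in $B$,
and $\mathcal O$ the algebra generated by the entries outside $B$. For large
$\ell$ let $\mathcal O_\ell$ be generated by the entries outside $B+\ell\Z^2$.
The proof of Lemma~\ref{pinsker} applies to the action of $\ell\Z^2$, whose
entropy we denote by $h_\ell$. Together with the chain rule it gives
\[
H(p|\mathcal O)\le h_\ell(p|\mathcal O_\ell)=h_\ell(p|\mathcal O_\ell\vee\Pi)
\le H(p|\mathcal O_\ell\vee\Pi).
\]
Along $\ell=2^j$ the right side tends to $H(p|\mathcal O\vee\Pi)$. So the entries
in $B$ are independent of $\Pi$ given $\mathcal O$. Together with $\mathcal O$
they generate all events. Hence $\Pi\subset\mathcal O$.

(ii) Let $p$ be a finite-valued function of $X_0$. The chain rule gives the usual
formula $h(p|\cH)=H(p_0|\cH,(p_v)_{v<0})$. By Lemma~\ref{pinsker}, $p_0$ is
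independent of $\Pi$ given $(p_v)_{v<0}$. Refining $p$ and using martingale
convergence, we find that $X_u$ is independent of $\Pi$ given $\cP_u$. By
assumption, $X_0$ is the $L^2$ sum over $t\ge0$ of
$\E[X_0|\cP_{(0,1-t)}]-\E[X_0|\cP_{(0,-t)}]$. Each term is measurable with
respect to $X_{0,-t}$ and $\cP_{(0,-t)}$, and has mean zero given
$\cP_{(0,-t)}$. It therefore has mean zero given $\cP_{(0,-t)}\vee\Pi$.
\end{proof}

By (ii), Theorem~\ref{limit} applies to every ergodic field of lexicographic
martingale differences with finite positive variance, whatever its conditional
variances are.

Consider first fields for which $\Pi$ is trivial. By (i) these include all
stationary fields with a trivial tail algebra. They also include all stationary
functions of i.i.d.\ fields, which is the case of \cite{bmp}, and fields that
have no such representation \cite{hoffman}. If the variance is finite, the
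ordinary mean and covariance determine the asymptotic spectrum. If the field is
also centered, the limit is the Wishart law exactly when any two distinct entries
in a common row or column are uncorrelated.

As a second example we extend the formula of \cite{bgw}. Let $x$ be a stationary
field whose ergodic components are centered and uncorrelated, have finite
variance $s>0$, and have trivial Pinsker algebras. Let
$\X=\C^{1/2}\mathbf x\A^{1/2}$, where $\C$ and $\A$ are nonrandom, uniformly
bounded and have limiting spectra. On each component the Gaussian ensemble of
Theorem~\ref{main} has independent entries of variance $s$. So $\rho(\X)$ tends
to $\rho_G$ dilated by $s$. If $\nu/s$ has the $\chi^2_\nu$ distribution,
averaging over the components gives, for $\lambda>0$, the density
\begin{equation}
\rho_\nu(\lambda)=\frac{(\nu/2)^{\nu/2}}{\Gamma(\nu/2)}\,\lambda^{-\nu/2-1}
\int e^{-\nu y/2\lambda}\,y^{\nu/2}\,\rho_G(\dd y).
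\end{equation}
This is the Student spectrum of \cite{bgw}, for every $\nu>0$, obtained here
without radial symmetry.

The third example shows how little the marginal tail says about the spectral
tail. Let $0\le\beta<2<\nu$ and
\[
X_{it}=\sqrt\nu\,g_{it}\,(p_i+q_{it})^{-1/2},
\]
where the $g_{it}$ are standard Gaussian, $p_i\sim\chi^2_{\nu-\beta}$,
$q_{it}\sim\chi^2_\beta$, and all these variables are independent. The field is
ergodic and uncorrelated, and each entry has the Student law with index $\nu$.
Lemma~\ref{check}(ii) gives (\ref{nd}). The matrix $\bar A$ is a multiple of the
identity. The matrix $\bar C$ is diagonal, with
$\bar C_{ii}=\nu\,\E[(p_i+q_{i0})^{-1}|p_i]\asymp p_i^{\beta/2-1}$ for small
$p_i$. By (\ref{tail}),
\[
\rho(\lambda>y)\asymp y^{-(\nu-\beta)/(2-\beta)} .
\]
Thus every exponent in $[\nu/2,\infty)$ occurs for the same marginals and the
same correlations.

The last example shows that mixing cannot replace (\ref{nd}). Call a stationary
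law \emph{white} if the entries have mean zero and covariance $\delta_{uv}$. A
field is \emph{mixing of all orders} if any finite number of events become
asymptotically independent when they are shifted far from one another. For a
white field of this kind each shift is ergodic, so $\bar C$ and $\bar A$ are
identity matrices.

\begin{theorem}\label{counter}
There is a white field, mixing of all orders, such that for $T=N$ the spectrum
$\rho(\X)$ converges weakly in probability to the Wishart law along one
subsequence and to $\delta_0$ along another.
\end{theorem}

\begin{proof}
Given a white law $\mu$ and integers $m,\ell\ge1$, take independent fields
$a^1,b^1,\dots,a^m,b^m$ with law $\mu$, and put
\[
\alpha^j_{it}=\frac1{\sqrt\ell}\sum_{l=1}^\ell a^j_{i,t+l},\qquad
\beta^j_{it}=\frac1{\sqrt\ell}\sum_{l=1}^\ell b^j_{i+l,t},\qquad
\zeta_{it}=\frac1{\sqrt m}\sum_{j=1}^m\alpha^j_{it}\beta^j_{it}.
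\]
Different rows of $\alpha^j$ are uncorrelated, and so are different columns of
$\beta^j$. Hence the law $\Gamma_{m,\ell}\,\mu$ of $\zeta$ is white. The array
$\zeta'_{it}=m^{-1/2}\sum_j\alpha^j_{i0}\beta^j_{0t}$ has rank at most $m$ and
entries of unit variance. For every white $\mu$,
\begin{equation}\label{freeze}
\E(\zeta_{it}-\zeta'_{it})^2
=2-2\Big(1-\frac{|i|}\ell\Big)_+\Big(1-\frac{|t|}\ell\Big)_+
\le\frac{2(|i|+|t|)}\ell .
\end{equation}

Let $\gamma$ be the i.i.d.\ standard Gaussian law. We shall choose
$\Gamma_k=\Gamma_{m_k,\ell_k}$ recursively, starting from $m_1=\ell_1=1$, and
set $\mu_k=\Gamma_1\cdots\Gamma_k\gamma$. Each $\mu_k$ is white, and is a
finite-range function of an i.i.d.\ field. For any white $\mu$, the entry at $u$
under $\Gamma_1\cdots\Gamma_k\mu$ is a fixed polynomial $\pi_k$ in the values of
finitely many independent input fields of law $\mu$ at finitely many sites
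$u+v$. Let $D_k$ be the number of its monomials. Each monomial has $2^k$ factors,
which come from distinct input fields. Suppose that $\Gamma_1,\dots,\Gamma_k$
have been chosen. We make three choices.

First, by the first example of this section, there is $N'_k\ge k$ such that
under $\mu_k$ the expected L\'evy distance of $\rho(\X)$ from the Wishart law at
$N=N'_k$ is at most $1/k$. Let $q_k=\max_{j\le k}(N'_j)^2$.

Second, choose $m_{k+1}$ so large that, whatever $\ell_{k+1}$ is, the joint laws
of any $q_k$ entries under $\mu_{k+1}$ and $\mu_k$ are within $2^{-k}$ in $W_2$.
This is possible for the following reason. Under $\Gamma_{m,\ell}\gamma$, a fixed
number of distinct entries form a normalized sum of $m$ i.i.d.\ vectors with
identity covariance. Each coordinate of these vectors is a product of two
independent standard Gaussian variables. As $m\to\infty$ the sum converges to a
standard Gaussian vector, with all moments bounded, uniformly in $\ell$ and in
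the sites. The $q_k$ entries in question are obtained from such vectors by one of
finitely many polynomial maps, determined by which input sites coincide.

Third, let $N_k=kD_km_{k+1}^{2^k}$. Under any $\mu_n$ with $n>k$, the inputs of
$\pi_k$ are independent fields $\zeta$ produced by $\Gamma_{k+1}$ from a white
law. Replace each of them by its $\zeta'$. Rank is submultiplicative under
entrywise products, so the resulting $N_k\times N_k$ matrix has rank at most
$N_k/k$. The factors of each monomial are independent and have unit variance.
Replacing them one at a time and using (\ref{freeze}), we see that the mean
square error in each entry is at most $c_k/\ell_{k+1}$. Here $c_k$ depends only
on the choices already made. Take $\ell_{k+1}\ge kc_k$. Then at $N=N_k$, under
every $\mu_n$ with $n>k$,
\begin{equation}\label{lowrank}
\E\ \min_{\operatorname{rank}Y\le N/k}N^{-2}|\X-Y|^2\le\frac1k .
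\end{equation}

By the second choice, the marginals of $\mu_k$ of each fixed order converge in
$W_2$, uniformly in the sites. The limit is a white stationary law $\mu$. Each
$\mu_k$ has a finite range of dependence, so the uniformity gives mixing of all
orders for bounded Lipschitz functions of finitely many entries. These functions
are dense in $L^2$, so $\mu$ is mixing of all orders.

At $N=N'_k$ the laws of $\X$ under $\mu$ and $\mu_k$ are within $2^{1-k}$ in
$W_2$. By (\ref{gram}) this gives the Wishart limit along $N'_k$. The bound
(\ref{lowrank}) also passes to $\mu$. The quantity under the expectation equals
$N^{-1}\sum_{i>N/k}\lambda_i(\ec)$, with the eigenvalues in decreasing order. So
at $N=N_k$ the expected mass of $\rho(\X)$ above any $\varepsilon>0$ is at most
$(1+\varepsilon^{-1})/k$.
\end{proof}

\section{Summary}

For stationary ergodic data with finite variance, the global spectrum of a large
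empirical covariance matrix depends only on the first two moments of the data
conditioned on the Pinsker algebra. The reduction to a Gaussian ensemble, found
in \cite{bgw} for radial measures, is thus a consequence of stationarity alone,
with the Pinsker algebra in place of the radial variable. The spectrum is
obtained from Eq.~(\ref{central}).

When the conditional mean vanishes, the spectrum has a limit. A heavy tail in the
data then survives in the spectrum only if it survives averaging along rows or
along columns. The Wishart law is the correct description of the noise exactly
when these averages make the rows, and also the columns, orthogonal and of equal
length. Without the condition on the mean, uncorrelated data that are mixing of
all orders need not have a limiting spectrum.

\end{document}
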